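# When Can Positive Definite Dynamics Stabilize a Mixed Equilibrium?

Claude

*Autonomous unpublished manuscript*

We study asymmetric games in which each player follows a fixed, smooth, positive definite adaptive (*PDA*) dynamic. Such a dynamic is linear in payoffs, with coefficients that depend on the player's own mixed strategy, and it need not preserve volume. We show that, if the dynamics leave the faces of the strategy space invariant, only strict equilibria can be asymptotically stable in a generic game. Among two-player $n\times n$ zero-sum games, where best response dynamics always converge, some pair of *PDA* dynamics makes the fully mixed equilibrium asymptotically stable in a nonempty open set of games if and only if $n=3$. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

*Key Words:* games; learning; evolution; mixed strategies; normal forms.

## 1. INTRODUCTION

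Hopkins (1999) showed that perturbed best response dynamics and *PDA* dynamics, a broad generalization of the replicator dynamics going back to Hofbauer and Sigmund (1990), have closely related linearizations. In symmetric games with a definite payoff matrix, and with little noise, they agree on the stability of a mixed equilibrium.

In asymmetric games this comparison leaves the main question open. The linearization of a *PDA* dynamic at a fully mixed equilibrium has trace zero, so it can never establish stability. In a zero-sum game all its eigenvalues are imaginary, whereas the exact and perturbed best response dynamics converge (Hofbauer, 1995; Hofbauer and Hopkins, 2005). Hopkins suggested that in such borderline cases some *PDA* dynamics may converge and others diverge. Can a *PDA* dynamic, chosen without knowledge of the game, in fact learn mixed equilibria?

A negative answer is known for dynamics that preserve volume. These include the replicator dynamics (Eshel and Akin, 1983; Hofbauer and Sigmund, 1988; Ritzberger and Weibull, 1995) and perturbed best response to cumulative payoffs, also called "follow the regularized leader" (Mertikopoulos *et al.*, 2018; Flokas *et al.*, 2020). Within the *PDA* class, such rules are singled out by a Hessian integrability condition (Mertikopoulos and Sandholm, 2018). A general *PDA* dynamic has no invariant volume and no conserved quantity.

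We answer the question for all $C^\infty$ *PDA* dynamics.

First, whichever dynamics two players use, the games with an asymptotically stable regular fully mixed equilibrium are nowhere dense. For analytic dynamics they also have measure zero. When faces are invariant, it follows for any number of players that only strict equilibria can be asymptotically stable in a generic game.

Second, with at least three strategies each, and apart from an explicit list of exceptions, the equilibrium of almost every two-player game is unstable in a strong sense. The points whose orbits remain within distance $r$ of it have volume $O(r^N)$ for every $N$.

Third, zero-sum games are not generic and need separate treatment. Among them the negative conclusion survives for $n=2$ and for every $n\ge4$. For $n=3$ it is false: we construct dynamics that stabilize an open set of $3\times3$ zero-sum games.

The negative results rest on the observation that, away from resonances, every *PDA* dynamic preserves volume to third order in suitable coordinates. We combine this with the amplitude equations and invariant rays of Molchanov (1961). Nonlinear stability of equilibria with imaginary eigenvalues was considered for the bimatrix replicator dynamics by Hofbauer (1996). The positive result uses a family of dynamics for which the third order effects on amplitudes cancel in zero-sum games, so that terms of fifth order decide.

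## 2. POSITIVE DEFINITE ADAPTIVE DYNAMICS

Let $S_n$ be the simplex of mixed strategies and put $d=n-1$. We identify its tangent space $\mathbb R^n_0=\{u:\sum u_i=0\}$ with $\mathbb R^d$.

DEFINITION. A *PDA operator* is a $C^\infty$ function $Q$ on the interior of $S_n$ whose values are symmetric matrices that map $\mathbb R^n$ into $\mathbb R^n_0$ and are positive definite on $\mathbb R^n_0$. A player with mixed strategy $x$ and payoff vector $\pi$ follows $\dot x=Q(x)\pi$.

Hopkins (1999) asks for only one derivative. We regard $Q(x)$ as a positive definite $d\times d$ matrix. The players may use different operators, but these are held fixed as the game varies.

In a two-player $n\times n$ game with a fully mixed equilibrium $(p,q)$, the dynamics are

$$\dot x=Q_1(x)A(y-q),\qquad \dot y=Q_2(y)B(x-p),\tag{1}$$

where $A$ and $B$ are the payoff matrices restricted to $\mathbb R_0^n$. The equilibrium is *regular* if both are invertible. Up to payoff constants that do not affect (1), such games are parametrized by $(p,q,A,B)$. We write $\mathcal G_n$ for this space and $\mathcal Z_n$ for the zero-sum games in it, those with $B=-A^T$. Topology and measure always refer to the class under discussion.

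For an operator $Q$ let $G=Q^{-1}$, viewed as an inner product, and define

$$S(u,v,w)=(\partial_uG)(v,w),\qquad T(w)=\sum_iS(e_i,e_i,w),$$

where $(e_i)$ is a $G$-orthonormal basis. Since $\partial_uQ=-Q(\partial_uG)Q$, the divergence of (1) is

$$-T_1(\dot x)-T_2(\dot y).\tag{2}$$

If both one-forms $T_i$ are closed near the equilibrium, then (2) is a time derivative. There is then a smooth positive invariant density, which rules out asymptotic stability. For $n=2$ this is always so.

DEFINITION. Let $d\ge2$ and $(\sigma,\tau)\ne(0,0)$. The operator $Q$ has *type* $(\sigma:\tau)$ at $x$ if

$$\sigma S(u,u,w)=\tau S(w,u,u)\quad\text{whenever }G(u,w)=0.$$

An operator need not have any type. Those obtained by differentiating a perturbed best response function have a Hessian as $G$, and so have type $(1:1)$.

LEMMA 1. *Let $d\ge2$.*

(i) *If $DQ(x)\ne0$, then $Q$ has at most one type at $x$.*

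(ii) *If $Q$ has a fixed type throughout an open set, then $T$ is closed there, except possibly when $d=2$ and the type is $(1:-1)$.*

*Proof.* (i) Two types force $S(u,u,w)=S(w,u,u)=0$ for all orthogonal $u,w$. The odd function $S(u,u,u)$ is then constant on the unit sphere, hence zero. Thus $S(w,u,u)=0$ for all $u,w$, and $S=0$.

(ii) The covector $\sigma S(u,u,\cdot)-\tau S(\cdot,u,u)$ is quadratic in $u$ and proportional to $G(u,\cdot)$. It therefore equals $\varphi(u)G(u,\cdot)$ with $\varphi$ linear. Polarizing,

$$\sigma[S(u,v,w)+S(v,u,w)]-2\tau S(w,u,v)=\varphi(u)G(v,w)+\varphi(v)G(u,w).\tag{3}$$

Taking traces over $(u,v)$ and over $(v,w)$ and eliminating $\varphi$ gives

$$(d\sigma+2\tau)\,T=(\sigma+(d+1)\tau)\,D\log\det G.$$

This settles every type but $(2:-d)$.

When $(\sigma-\tau)(\sigma+2\tau)\ne0$, as it is for that type, (3) and its cyclic permutations have the unique solution

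$$\partial_aG_{bc}=\sigma\alpha_aG_{bc}+\tau(\alpha_bG_{ac}+\alpha_cG_{ab}),\qquad \alpha=\frac{\varphi}{(\sigma-\tau)(\sigma+2\tau)}.\tag{4}$$

Put $H_{eb}=\partial_e\alpha_b-\tau\alpha_e\alpha_b$ and $\Phi=H-H^T$. Equality of the mixed second derivatives of $G$ reads

$$\sigma\Phi_{ea}G_{bc}+\tau(H_{eb}G_{ac}-H_{ab}G_{ec}+H_{ec}G_{ab}-H_{ac}G_{eb})=0.$$

Take the trace over $(a,c)$ and antisymmetrize in $(e,b)$. The result is $(2\sigma+d\tau)\Phi=0$, which for our type is $(4-d^2)\Phi=0$. So $\alpha$ is closed if $d\ge3$. By (4), $T$ is a constant multiple of $\alpha$. ■

By (4), type $(1:0)$ means that every directional derivative of $Q$ is a multiple of $Q$.

## 3. OSCILLATIONS NEAR A MIXED EQUILIBRIUM

Throughout this section $d\ge2$. The eigenvalues of the linearization of (1) are the two square roots of each eigenvalue of $Q_1(p)AQ_2(q)B$. A regular equilibrium is thus linearly unstable unless the latter are all negative. Suppose they are distinct and equal to $-\omega_1^2,\dots,-\omega_d^2$. Choose bases $(u_k)$ and $(v_k)$ with

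$$Q_1(p)Av_k=\omega_ku_k,\qquad Q_2(q)Bu_k=-\omega_kv_k.\tag{5}$$

Conversely, any two bases and any nonzero $\omega_k$ define a game through (5). By the singular value decomposition, zero-sum games are those obtained from bases that are orthonormal for $G_1(p)$ and $G_2(q)$.

Use these bases as coordinates centered at $(p,q)$, and let $\Omega=\operatorname{diag}(\omega_k)$. Then

$$\dot x=\Omega y+\Gamma(x,\Omega y)+\cdots,\qquad \dot y=-\Omega x-\Lambda(y,\Omega x)+\cdots.$$

Here $\Gamma(u,w)=(\partial_uQ_1)Q_1^{-1}w$, evaluated at $p$, and $\Lambda$ is defined likewise from $Q_2$. Write $\Gamma^l_{jk}$ for the $l$th coordinate of $\Gamma(u_j,u_k)$, and similarly $\Lambda^l_{jk}$.

A *resonance of order* $s>0$ is a relation $\sum n_j\omega_j=0$ with integers $n_j$ and $\sum|n_j|=s$. Suppose there is none of order at most four. The Poincaré–Dulac theorem (Arnold, 1988, Chapter 5) then gives local coordinates $z_j=x_j-iy_j+\cdots$ in which

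$$\dot z_j=z_j\Big(i\omega_j+\sum_kc_{jk}I_k\Big)+O(|z|^4),\qquad I_k=|z_k|^2.\tag{6}$$

If there is no resonance of order at most $s$, the remainder can be made $O(|z|^s)$ by adding higher powers of $I$ inside the bracket. Let $M$ be the matrix with entries $m_{jk}=\operatorname{Re}c_{jk}$. It records how the amplitude of mode $k$ affects the growth of mode $j$.

LEMMA 2. *For every $k$,*

$$m_{kk}+\sum_jm_{jk}=0.\tag{7}$$

*Proof.* The divergence of (6) is $2\sum_k(m_{kk}+\sum_jm_{jk})I_k+O(|z|^3)$. A change of coordinates alters the divergence by a time derivative. The constant parts of $T_1$ and $T_2$ also contribute a time derivative to (2). Hence the divergence of (6) equals

$$\dot\psi+\sum_{j,k}b_{jk}x_jy_k+O(|z|^3)$$

for some smooth $\psi$ and constants $b_{jk}$.

Average the quadratic terms over the arguments of $z_1,\dots,z_d$. Each $x_jy_k$ has average zero, including when $j=k$. Since (6) has no quadratic terms, the quadratic part of $\dot\psi$ is a derivative along the linear flow, so it too has average zero. ■

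The intuition is that (2) measures volume change by line integrals along each player's own path. To first order, a single mode moves each player back and forth on a segment, and a segment encloses no area.

To compute $M$, allow indices in $\{\pm1,\dots,\pm d\}$. Put $\omega_{-j}=-\omega_j$, $\zeta_{\pm j}=x_j\mp iy_j$, and

$$C^a_{bc}=\Gamma^{|a|}_{|b||c|}+i\operatorname{sgn}(abc)\Lambda^{|a|}_{|b||c|},\qquad F^a_{bc}=\omega_cC^a_{bc}+\omega_bC^a_{cb}.$$

Then $\dot\zeta_a=i\omega_a\zeta_a+\frac i8\sum_{b,c}F^a_{bc}\zeta_b\zeta_c+\cdots$. The cubic terms have purely imaginary coefficients and do not affect $M$. The quadratic terms are removed by

$$\zeta_l=z_l+\sum_{b,c}\frac{F^l_{bc}z_bz_c}{8(\omega_b+\omega_c-\omega_l)},\qquad z_{-j}=\bar z_j.$$

Collecting the coefficient of $z_jz_kz_{-k}$, and using $F^l_{k,-k}=0$, we obtain

$$m_{jk}=-\frac1{16}\sum_{b=\pm k}\sum_l\frac{\operatorname{Im}\big(F^j_{l,-b}F^l_{jb}\big)}{\omega_j+\omega_b-\omega_l},\tag{8}$$

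with 32 in place of 16 when $j=k$. In that case, pairing $l$ with $-l$ gives

$$m_{jj}=\sum_{k\ne j}\frac{\omega_j^2\omega_k\,D_{jk}}{8(4\omega_j^2-\omega_k^2)},\qquad D_{jk}=\Gamma^k_{jj}(2\Lambda^j_{jk}-\Lambda^j_{kj})-\Lambda^k_{jj}(2\Gamma^j_{jk}-\Gamma^j_{kj}).\tag{9}$$

LEMMA 3. *Fix bases for which $D_{jk}\ne0$ whenever $j\ne k$. Then each $m_{jj}$, and also $\det M$, is a nonzero rational function of $\omega$.*

*Proof.* For $m_{jj}$ this is clear from the poles in (9).

Suppose that $\det M\equiv0$. Let $\omega$ approach a point with $\omega_j=\epsilon_j2^j$, where $\epsilon_j=\pm1$. A denominator in (8) vanishes there only if $(j,k,|l|)$ is a permutation of $(h,h,h+1)$ for some $h$. In $m_{h,h+1}$ this requires $l=-h$, and the numerator is then identically zero because $F^{-a}_{-b,-c}=-\overline{F^a_{bc}}$. So only the entries $m_{hh}$ and $m_{h+1,h}$ with $h<d$ are singular.

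By (7) and (9), column $h<d$ multiplied by $4\omega_h^2-\omega_{h+1}^2$ tends to a nonzero multiple of $e_h-2e_{h+1}$, where $(e_h)$ is the standard basis. At the limit point the last column must lie in the span of these vectors. Therefore

$$\sum_j2^{-j}m_{jd}=0\quad\text{for every choice of signs }\epsilon.\tag{10}$$

The substitution $y_j\mapsto\epsilon_jy_j$ makes the frequencies positive and multiplies $\Lambda^l_{jk}$ by $\epsilon_j\epsilon_k\epsilon_l$. Each term of (8) is linear in those entries of $\Lambda$ whose indices are a permutation of $(j,k,|l|)$. Multiply $m_{jd}$ by $\epsilon_1$ and average over $\epsilon$. Only the terms with $(j,|l|)=(d,1)$ or $(1,d)$ survive. Call their contributions $\kappa$ and $\kappa'$.

Equations (7) and (10) give $2\kappa+\kappa'=0$ and $2^{-d}\kappa+\kappa'/2=0$, so $\kappa=0$. But by (9), $\kappa$ is a nonzero multiple of $D_{d1}$. ■

LEMMA 4. *If there is no resonance of order at most four and every $m_{kk}\ne0$, then a nonconstant solution tends to the equilibrium as $t\to-\infty$. In particular the equilibrium is not Liapunov stable.*

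*Proof.* We first find a probability vector $\xi$ and $\lambda>0$ with $(M\xi)_j=\lambda$ whenever $\xi_j>0$. If some $m_{kk}>0$, take $\xi=e_k$. Otherwise let $\xi$ be a symmetric Nash equilibrium of the game with matrix $M$, and let $\lambda$ be its payoff. By (7),

$$d\lambda\ge\sum_j(M\xi)_j=-\sum_km_{kk}\xi_k>0.$$

Put $w_k^*=(\xi_k/2\lambda)^{1/2}$ and $\nu_j=\operatorname{Im}\sum_kc_{jk}(w^*_k)^2$. The substitution $t=-e^s$, $z_j=e^{i\omega_jt-(1/2+i\nu_j)s}w_j$ turns (6) into

$$\frac{dw_j}{ds}=w_j\Big(\frac12+i\nu_j-\sum_kc_{jk}|w_k|^2\Big)+O(e^{-s/2}).$$

The bound holds near $w^*$ for the remainder and for its derivative in $w$. The autonomous part vanishes at $w^*$. Let $K$ be its Jacobian there.

Choose $\theta\in(0,\frac12)$ so that no eigenvalue of $K$ has real part $-\theta$. Give functions on $[s_0,\infty)$ the norm $\sup e^{\theta s}|\cdot|$. By variation of constants, $d/ds-K$ has a right inverse on this space that is bounded uniformly in $s_0$. For $w-w^*$ in the unit ball, the remaining terms have norm and Lipschitz constant tending to zero as $s_0\to\infty$. The contraction principle gives a solution with $w(s)\to w^*\ne0$. ■

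LEMMA 5. *Suppose there is no resonance of any order and $\det M\neq0$. Let $K_r$ be the set of points whose forward orbits stay within distance $r$ of the equilibrium. Then $\operatorname{vol}K_r=O(r^N)$ as $r\to0$, for every $N$.*

*Proof.* Fix an integer $m\ge 2$ and take the normal form with remainder $O(|z|^{m+4})$. It suffices to work in these coordinates. By Lemma 2 the divergence is $O(|z|^4)$. Divide the vector field by $|z|^2$. On the punctured ball of radius $r$, the new field has divergence $O(r^2)$ with respect to the measure $\nu=|z|^2dz$. Its orbits do not reach zero in finite time.

Choose $\eta$ with $M^T\eta=(1,\dots,1)$ and put $W=\sum\eta_j\log I_j$. While $|z|\le r$ and all $|z_j|\ge r^m$, we have $|W|=O(\log(1/r))$, and $W$ increases at rate $2+O(r^2)$ in the new time. So every orbit starting in $K_r\setminus\{0\}$ reaches $\min_j|z_j|\le r^m$ within time $O(\log(1/r))$.

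The rate of change of $|z_j|$ is $O(|z_j|+r^{m+2})$. At the next integer time the orbit therefore lies in

$$\{|z|\le r,\ \min_j|z_j|\le Cr^m\}$$

for a constant $C$, and this set has $\nu$-measure $O(r^{2m})$. There are $O(\log(1/r))$ integer times to consider. At each, the flow map is injective and distorts $\nu$ on $K_r$ by a bounded factor. Hence $\nu(K_r)=O(r^{2m}\log(1/r))$, and

$$\operatorname{vol}K_r\le\operatorname{vol}\{|z|\le r^{m/2}\}+r^{-m}\nu(K_r)=O(r^m\log(1/r)).$$

Since $m$ was arbitrary, the claim follows. ■

## 4. RESULTS

Fix operators $Q_1,Q_2$ and let $n\ge3$. Call $(p,q)$ *exceptional for* $\mathcal G_n$ if $DQ_1(p)=0$, or $DQ_2(q)=0$, or both operators have type $(1:0)$ at these points. Call it *exceptional for* $\mathcal Z_n$ if $DQ_1(p)=0$, or $DQ_2(q)=0$, or the operators have a common type at these points.

PROPOSITION 1. *Let $n\ge3$, consider either $\mathcal G_n$ or $\mathcal Z_n$, and suppose that $(p,q)$ is not exceptional for that class. For almost every game in the class with equilibrium $(p,q)$:*

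(i) *the equilibrium is not Liapunov stable, and the same holds in all nearby games;*

(ii) *the points whose forward orbits stay within distance $r$ of it have volume $O(r^N)$ for every $N$.*

*Proof.* We first show that $D_{12}$ does not vanish identically as a function of the bases in (5).

In $\mathcal Z_n$ the bases are orthonormal, so $\Gamma^l_{jk}=-S_1(u_j,u_k,u_l)$, and similarly for $\Lambda$. Thus

$$D_{12}=S_2(v_1,v_1,v_2)S_1(u_2,u_1,u_1)-S_1(u_1,u_1,u_2)S_2(v_2,v_1,v_1).$$

By Lemma 1(i), neither player's vector $(S(u,u,w),S(w,u,u))$ vanishes for all orthonormal pairs. If $D_{12}\equiv0$, all these vectors lie on one line, which defines a common type. This is excluded. Reversing a basis vector changes at most the sign of $D_{12}$, so it is not identically zero on any component of the space of orthonormal bases.

In $\mathcal G_n$ the bases are arbitrary. Rescaling $u_2$ multiplies the two products in $D_{12}$ by reciprocal factors, so if $D_{12}\equiv0$ then each product vanishes identically.

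Suppose that $2\Gamma^1_{12}-\Gamma^1_{21}\equiv0$. Then $2\Gamma(u,w)-\Gamma(w,u)$ is always parallel to $w$, and so equals $\alpha(u)w$ for a linear $\alpha$. It follows that $3\Gamma(u,w)=2\alpha(u)w+\alpha(w)u$. But $G_1(\Gamma(u,w),w')$ is symmetric in $w,w'$, which forces $\alpha=0$ and hence $DQ_1(p)=0$. This is excluded, and the same argument applies to $\Lambda$. Therefore $D_{12}\equiv0$ requires $\Gamma^2_{11}\equiv\Lambda^2_{11}\equiv0$. Both operators then have type $(1:0)$, which is also excluded.

By analyticity and permutation of indices, almost all bases have $D_{jk}\ne0$ for all $j\ne k$. For such bases, Lemma 3 shows that almost every $\omega$ satisfies the hypotheses of Lemmas 4 and 5.

In $\mathcal G_n$, rescaling $u_k$ and $v_k$ together does not change the game or these hypotheses, so we may normalize $|u_k|=1$. In either class, (5) is then a smooth map between manifolds of equal dimension and sends null sets to null sets. The hypotheses of Lemma 4 are open conditions on $(p,q,A,B)$.

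Finally, almost every game not obtained from (5) has an eigenvalue with positive real part. In that case (i) is immediate, and (ii) follows from the center-stable manifold theorem. ■

For example, suppose one player uses the replicator dynamics and the other an analytic operator that is not everywhere of type $(1:1)$. For $n\ge3$, the fully mixed equilibrium is then unstable in almost every game of $\mathcal Z_n$.

The next result places no restriction on the operators, except in one case.

PROPOSITION 2. *Fix any two PDA operators and let $n\ge2$. The games whose fully mixed equilibrium is asymptotically stable are nowhere dense*

(i) *in $\mathcal G_n$;*

(ii) *in $\mathcal Z_n$, if $n\ne3$;*

(iii) *in $\mathcal Z_3$, unless each operator has type $(1:-1)$ on some nonempty open set.*

*If the operators are real analytic, then in each of these cases the set also has measure zero.*

*Proof.* The case $n=2$ follows from (2). Let $n\ge3$. We show that every nonempty open set $\mathcal O$ of games has a nonempty open subset on which the equilibrium is not asymptotically stable.

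If some game in $\mathcal O$ has a nonexceptional equilibrium, apply Proposition 1. Otherwise there is a product of balls $U_1\times U_2$ consisting of exceptional equilibria of games in $\mathcal O$.

Suppose one operator, say $Q_2$, is constant on its ball. Near any equilibrium in $U_1\times U_2$, the reflection $(x,y)\mapsto(x,2q-y)$ then reverses the direction of (1). A nonconstant orbit converging to the equilibrium gives one converging to it in backward time. This is incompatible with asymptotic stability.

If neither operator is constant, shrink the balls so that $DQ_1$ and $DQ_2$ vanish nowhere on them. Every pair in $U_1\times U_2$ has a common type. By Lemma 1(i), a single type holds throughout both balls, and for $\mathcal G_n$ it is $(1:0)$. In each of the three cases, Lemma 1(ii) shows that $T_1$ and $T_2$ are closed. So there is an invariant density, and again no asymptotic stability.

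For analytic operators, the exceptional pairs are those at which $D_{12}$ vanishes for all admissible bases. They form an analytic set, which is either null or everything. If it is null, use Proposition 1 and Fubini's theorem. If it is everything, then either one operator is constant or a single type holds everywhere for both. The two preceding arguments then apply to every game. ■

The exception in (iii) does occur.

PROPOSITION 3. *There are PDA operators $Q_1,Q_2$ on $S_3$, equal to the replicator operator near the boundary, and a nonempty open subset of $\mathcal Z_3$ on which the fully mixed equilibrium is asymptotically stable.*

*Proof. Step 1: the operators.* Identify the plane of $S_3$ with $\mathbb C$, with the barycenter at zero. Given a complex polynomial $f$ with $f(0)=0$, define $\mu(x)$ and $Q(x)$ near zero by

$$\mu=f(x-\mu\bar x),\qquad Q(x)w=\frac{(1+|\mu|^2)w+2\mu\bar w}{1-|\mu|^2}.\tag{11}$$

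Away from zero, join $Q$ to the replicator operator with a cutoff function. This preserves positive definiteness.

Near zero we have $\det G=1$ and $G(u,u)=|u-\mu\bar u|^2/(1-|\mu|^2)$. Implicit differentiation gives the complex Burgers equation $\mu_{\bar x}+\mu\mu_x=0$, so that $\partial_u\mu=\mu_x(u-\mu\bar u)$. Hence $S(u,u,u)=\varphi(u)G(u,u)$ with $\varphi$ linear. (The link between this last condition and Burgers' equation is classical; see Ferapontov and Moss, 2012, Section 2.2.)

For orthonormal $u,w$ it follows that

$$2S(u,u,w)+S(w,u,u)=\varphi(w)=S(w,w,w)=-S(w,u,u),$$

where the last equality uses $\det G=1$. So $Q$ has type $(1:-1)$ at every point near zero.

Let both players use such operators. In any zero-sum game with equilibrium near zero, $D_{12}=D_{21}=0$. If there is no resonance of order at most six, (9) and (7) give $M=0$, and so

$$\dot I_j=I_jR_j(I_1,I_2)+O(|z|^7),\qquad j=1,2,\tag{12}$$

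with quadratic forms $R_j$. Because $M=0$, these do not depend on the choice of the nonlinear normalizing transformation. They vary continuously with the game.

*Step 2: dependence on parameters.* For real $k_1,k_2,k_3,e$ and small $\delta>0$, take

$$f_1(x)=\tfrac12(ik_1x+ik_2x^2+k_3x^3),\qquad f_2(y)=\tfrac12ey.$$

Consider the game with equilibrium at zero and $A=-B=\Omega=\operatorname{diag}(1+\frac\delta2,1-\frac\delta2)$. It has no resonance of order at most six. The dynamics are

$$\dot x=\Omega y+(ik_1x+ik_2x^2+k_3x^3)\,\overline{\Omega y}+\cdots,\qquad \dot y=-\Omega x-ey\,\overline{\Omega x}+\cdots.\tag{13}$$

The omitted terms are at least quadratic in $(k_1,k_2,k_3)$ in the first equation, and in $e$ in the second.

Give $k_j$ weight $j$ and $e$ weight one. By scaling, $R=(R_1,R_2)$ is a polynomial of weight four in these parameters. It is odd in $e$, because $(y,t,e)\mapsto(-y,-t,-e)$ preserves the system. Thus

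$$R=k_3e\,R'+k_1k_2e\,R''+(\text{terms free of }k_2,k_3).$$

We claim that, as $\delta\to0$,

$$R'=-\tfrac16\big(9I_1I_2-3I_2^2,\ 9I_1I_2-I_2^2\big)+O(\delta),\qquad R''=\frac{I_2^2-I_1^2}{6\delta}\,(1,1)+O(1),\tag{14}$$

where the error terms refer to coefficients.

*Step 3: averaging over the fast rotation.* Put $x=\xi+\eta$ and $y=i(\xi-\eta)$, and write

$$a=|\xi|^2,\qquad b=|\eta|^2,\qquad L=a-b,\qquad P=\xi\bar\eta.$$

The linear part of (13) is $\dot\xi=i\xi+\frac{i\delta}2\bar\eta$, $\dot\eta=-i\eta-\frac{i\delta}2\bar\xi$. Remove, through degree five, all terms that do not commute with the rotation $(\xi,\eta)\mapsto(e^{it}\xi,e^{-it}\eta)$. This transformation is analytic in $\delta$ at zero, so up to $O(\delta)$ we may compute it at $\delta=0$.

At $\delta=0$, a term $(g,h)$ in $(\dot x,\dot y)$ with frequency $\nu\ne\pm1$ under the rotation is removed by displacing $(x,y)$ by

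$$\frac{(i\nu g+h,\ i\nu h-g)}{1-\nu^2}.$$

The equation for $\dot\xi$ retains the part of $(g-ih)/2$ with frequency one.

Since $x\bar y=-iL+i(P-\bar P)$, the quadratic terms of (13) give the displacement

$$(ik_1U+eV,\ ik_1\bar V-eU),\qquad U=\tfrac23(P+\bar P),\quad V=-iL+\tfrac i3(P-\bar P).$$

The parts of $k_3x^3\bar y$ with frequencies $0,\pm2$, which are the only ones needed, give

$$k_3\Big(\tfrac23\big[(3b-a)\xi^2+(3a-b)\eta^2\big],\ \ \tfrac i3\big[(3b-a)\xi^2-(3a-b)\eta^2\big]+3iL\xi\eta\Big).$$

Substitute these displacements in (13), and put $\rho=-\frac23k_1e$. The terms of $\dot\xi$ proportional to $k_2$, $k_1e$ and $k_3e$ are

$$\tfrac{k_2}2(a-2b)\xi+i\rho b\xi+k_3e\Big[\big(-\tfrac43a^2+4ab-2b^2\big)\xi-\tfrac13(a+3b)\xi^2\eta+\tfrac13b(3a-b)\bar\eta\Big].\tag{15}$$

By the symmetry in Step 2, the corresponding terms of $\dot\eta$ are obtained by exchanging $\xi$ and $\eta$ and changing the sign of $k_2$.

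*Step 4: averaging over the slow rotation.* Put $E=a+b$ and $2\xi\eta=X+iY$. Then $E^2=L^2+X^2+Y^2$, and to leading order $I_1=E+X$, $I_2=E-X$. The linear flow fixes $E,X$ and rotates $(Y,L)$ at rate $\delta$. Along it, $Y^2$ and $L^2$ average to $(E^2-X^2)/2$, and $ab$ averages to $(E^2+X^2)/8$.

By (15), the coefficients of $k_3e$ in $\dot E$ and $\dot X$ are, respectively,

$$-\tfrac83E^3+12abE-\tfrac23X(E^2-2ab),$$

$$X\big(\tfrac{44}3ab-\tfrac{10}3E^2\big)-\tfrac23E(X^2-Y^2)+4abE-\tfrac23E^3.$$

The average of their sum is $-(E^2-X^2)(E+2X)$. The average of their difference is $-\frac13(E-X)^2(4E+5X)$. This gives $R'$.

A factor $1/\delta$ arises only from removing the remaining cubic terms. In the coefficient of $k_1k_2e$, only the two cubic terms in (15) can produce it. Together with the linear part they give

$$\dot E=k_2EL,\qquad\dot X=\tfrac32k_2LX-\rho EY,$$

$$\dot Y=-\delta L+\tfrac32k_2LY+\rho EX,\qquad\dot L=\delta Y+\tfrac12k_2(3L^2-E^2).$$

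The quadratic terms in $\dot E$ and $\dot X$ are removed by passing to

$$E+\frac{k_2}\delta EY,\qquad X+\frac\rho\delta EL+\frac{3k_2}{2\delta}XY.$$

In the derivatives of these two functions, the coefficients of $k_2\rho/\delta$ are $E^2X$ and $\frac12E(5L^2-E^2+3X^2-3Y^2)$. The latter averages to $EX^2$. So both $I_1$ and $I_2$ acquire the growth rate

$$\frac{k_2\rho}{\delta}EX=k_1k_2e\,\frac{I_2^2-I_1^2}{6\delta}.$$

This proves (14).

*Step 5: a Liapunov function.* Set $k_1=e=1$ and $k_3=-2k_2/\delta$. Take first $\delta$ small and then $k_2$ large. By (14), $(6\delta/k_2)R$ is then as close as we please to

$$R^*=\big(-I_1^2+18I_1I_2-5I_2^2,\ \ -I_1^2+18I_1I_2-I_2^2\big).$$

Let $J=I_1+I_2$ and $\theta=I_2/J$. Under $\dot I_j=I_jR_j^*$,

$$\dot\theta=4\theta^3(1-\theta)J^2,\qquad\frac d{dt}\log J=\chi(\theta)J^2,$$

where $\chi$ is a polynomial with $\chi(0)=\chi(1)=-1$. Choose $K$ so large that $\chi(\theta)-4K\theta^3(1-\theta)<0$ on $[0,1]$. Then $W=J\exp(-K\theta)$ is comparable to $|z|^2$ and satisfies $\dot W\le-cW^3$ for some $c>0$.

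Near zero, such an inequality survives both the remainder in (12) and small changes in $R$. It therefore holds for our game. By Step 1, it holds for every nearby zero-sum game as well. ■

We finish with any finite number of players and equilibria of arbitrary support. Call a *PDA* operator *face preserving* if it is Lipschitz on the closed simplex and, on the relative interior of each face, maps into the tangent space of that face and is a *PDA* operator for it. The replicator operator is an example.

PROPOSITION 4. *Fix finitely many players, their finite strategy sets, and a face preserving operator for each. There is an open dense set of normal form games in which every asymptotically stable Nash equilibrium is strict. If the operators are analytic on the relative interior of each face, the same conclusion holds in almost every game.*

*Proof.* Outside a closed null set of games, all equilibria are regular (Harsanyi, 1973). That is, unused strategies are strictly worse, and the indifference conditions on the support have an invertible Jacobian. There are then finitely many equilibria, and they vary continuously with the game.

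A regular pure equilibrium is strict, and no regular equilibrium has exactly one mixing player. Asymptotic stability passes to the invariant face spanned by the support.

If exactly two players mix, regularity makes their supports equal in size. The restricted game is a coordinate projection of the full game. By Proposition 2(i), applied to each of the finitely many supports, asymptotic stability is confined to a nowhere dense set of games, which is null in the analytic case.

If three or more players mix, let $\mathcal J$ be the linearization on the face. Its diagonal blocks vanish, so its trace is zero. If no eigenvalue has positive real part, all are imaginary, and then $\operatorname{tr}\mathcal J^3=0$.

The pairs consisting of a profile $p$ in the open face and a game satisfying the indifference conditions at $p$ form a vector bundle over that face. Its dimension is that of the space of games. In each fiber the off-diagonal blocks of $\mathcal J$ are arbitrary, since we may add $(x^i-p^i)\cdot A^{ij}(x^j-p^j)$ to the payoff of player $i$. With at least three mixing players, $\operatorname{tr}\mathcal J^3$ is therefore a nonzero polynomial on each fiber. Its zero set is null and projects to a null set of games. Among games whose equilibria are all regular, avoiding that zero set at every such equilibrium is an open condition. ■

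## 5. CONCLUSION

In symmetric games with definite payoffs, best response and *PDA* dynamics give the same local verdict on mixed equilibria. In asymmetric zero-sum games they separate. For $n\ne3$, no choice of smooth operators gives asymptotic stability in an open set of such games. For $n=3$ some choices do, but convergence in our example is slow, of order $t^{-1/4}$. By Proposition 2(i), it is also lost under arbitrarily small perturbations that leave the zero-sum class. The same example shows that the restriction to generic games in Proposition 4 cannot be dropped.

The results require that each player's motion be linear in payoffs, with an operator that depends on her own strategy alone. These assumptions give the divergence the form (2). They exclude, for instance, the payoff-adjusted replicator dynamics, which converge in cyclic $2\times2$ games (Hofbauer and Sigmund, 1988). Also, Proposition 1 shows that the orbits remaining near the equilibrium occupy a volume smaller than any power of the radius. We have not shown that this volume is exactly zero.

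## REFERENCES

Arnold, V. I. (1988). *Geometrical Methods in the Theory of Ordinary Differential Equations*, 2nd ed. New York: Springer.

Eshel, I., and Akin, E. (1983). "Coevolutionary Instability of Mixed Nash Solutions," *J. Math. Biol.* **18**, 123–133.

Ferapontov, E. V., and Moss, J. (2012). "Linearly Degenerate PDEs and Quadratic Line Complexes," arXiv:1204.2777.

Flokas, L., Vlatakis-Gkaragkounis, E.-V., Lianeas, T., Mertikopoulos, P., and Piliouras, G. (2020). "No-Regret Learning and Mixed Nash Equilibria: They Do Not Mix," arXiv:2010.09514.

Harsanyi, J. C. (1973). "Oddness of the Number of Equilibrium Points: A New Proof," *Internat. J. Game Theory* **2**, 235–250.

Hofbauer, J. (1995). "Stability for the Best Response Dynamics," working paper, University of Vienna.

Hofbauer, J. (1996). "Evolutionary Dynamics for Bimatrix Games: A Hamiltonian System?" *J. Math. Biol.* **34**, 675–688.

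Hofbauer, J., and Hopkins, E. (2005). "Learning in Perturbed Asymmetric Games," *Games Econ. Behavior* **52**, 133–152.

Hofbauer, J., and Sigmund, K. (1988). *The Theory of Evolution and Dynamical Systems*. Cambridge, U.K.: Cambridge Univ. Press.

Hofbauer, J., and Sigmund, K. (1990). "Adaptive Dynamics and Evolutionary Stability," *Appl. Math. Lett.* **3**, 75–79.

Hopkins, E. (1999). "A Note on Best Response Dynamics," *Games Econ. Behavior* **29**, 138–150.

Mertikopoulos, P., Papadimitriou, C., and Piliouras, G. (2018). "Cycles in Adversarial Regularized Learning," in *Proceedings of the 29th ACM-SIAM Symposium on Discrete Algorithms*, 2703–2717.

Mertikopoulos, P., and Sandholm, W. H. (2018). "Riemannian Game Dynamics," *J. Econ. Theory* **177**, 315–364.

Molchanov, A. M. (1961). "Stability in the Case of a Neutral Linear Approximation," *Dokl. Akad. Nauk SSSR* **141**, 24–27.

Ritzberger, K., and Weibull, J. W. (1995). "Evolutionary Selection in Normal-Form Games," *Econometrica* **63**, 1371–1399.
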